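# A Sharp Threshold on the Subsample Size for Privately Preconditioning Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a private algorithm must examine together in order to precondition a Gaussian in $\mathbb R^d$ with condition number $K$. For algorithms that release noisy sums over subsamples of size $g$, there is a sharp threshold. If $g\ge d-1$, one round and polylogarithmically many samples in $K$ suffice. If $g\le d-2$, then $r$ rounds require $K^{\Theta(1/r)}$ samples. We determine the exponent exactly for one round, and for any number of rounds when $g$ is near the threshold or $d$ is large. We also prove that iterating the Gaussian mechanism on small subsamples takes nearly $\log K$ rounds, even if the data are reused.

## 1 Introduction

The most common private estimator is a noisy sum
$$Z+\sum_{i=1}^n\phi(X_i).$$
Suppose the data come from $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$. Taking $\phi(x)$ to be a clipped copy of $xx^\top$ gives the *naive estimator* of $\Sigma$, whose sample complexity is linear in $K$. The remedy is to first find a *preconditioner*, a matrix $A$ for which $A\Sigma A^\top$ is well conditioned. Two approaches stay close to noisy sums.

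1. *Use more rounds.* Kamath, Li, Singhal and Ullman [KLSU19] run the naive estimator $O(\log K)$ times, rescaling the data after each run.
2. *Use larger summands.* Kamath, Mouzakis, Singhal, Steinke and Ullman [KMSSU22] compute eigenvalues and eigenspaces on subsamples of at least $d$ points, and aggregate them privately. Their number of iterations does not depend on $K$.

Could a better choice of $\phi$ have removed the iterations from the first approach? If not, how large must the subsamples in the second be? We answer both questions.

### 1.1 Results

An algorithm receives $n$ subsamples of $g$ points each and runs for $r$ adaptive rounds. In the *sum model*, each round releases a private noisy sum over fresh subsamples. The map $\phi$ and the noise are arbitrary, so the model contains the Laplace and Gaussian mechanisms and stability-based histograms. We also treat the *local model*, in which each subsample belongs to one user. To state the bounds together, define the *budget*
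$$N=n^2\varepsilon^2\ \text{ (sum model)},\qquad N=n\varepsilon^2\ \text{ (local model)}.$$

**Theorem 1.1 (Informal).** *Fix $d\ge2$. The budget needed to precondition in one round is $K^{\Theta(1)}$ if $g\le d-2$, and $(\log K)^{\Theta(1)}$ if $g=d-1$. In the sum model it is independent of $K$ if $g\ge d$.*

Below the threshold, rounds can be traded for samples.

**Theorem 1.2 (Informal).** *Let $g\le d-2$ and $k=\min\{4,d-1-g\}$. With $r$ rounds, budget $K^{k/(2r)}$ suffices. It is necessary if $r=1$, or $k\le2$, or $d>r(g+4)$. In all other cases $K^{1/r}$ is necessary, and $K^{1/(r-2d)}$ suffices once $r\ge3d$.*

| Subsample size | One round | $r$ rounds |
|---|---|---|
| $g=d-1$ | $(\log K)^{\Theta(1)}$ | at most $\mathrm{polylog}\,K$ |
| $g=d-2$ | $K^{1/2}$ | $K^{1/(2r)}$ |
| $g=d-3$ | $K$ | $K^{1/r}$ |
| $g=d-4$ | $K^{3/2}$ | between $K^{1/r}$ and $K^{3/(2r)}$ |
| $g\le d-5$ | $K^{2}$ | between $K^{1/r}$ and $K^{2/r}$; the latter if $d>r(g+4)$ |

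*Table 1: The optimal budget, up to factors depending on $d$ and factors polynomial in $r$, $\log K$ and $\log(1/\varepsilon\delta)$.*

For example, take $g=r=1$ in the sum model. The naive estimator's linear dependence on $K$ is optimal exactly when $d\ge6$. In dimensions $3,4,5$ the optimal sample size grows as $K^{1/4},K^{1/2},K^{3/4}$.

The algorithm of [KLSU19] and its practical variant [BDKU20] use the whole dataset in every round. Our last result covers such algorithms.

**Theorem 1.3 (Informal).** *If $g\le d-2$, an adaptive composition of Gaussian mechanisms, each applied to a sum over all $n$ subsamples, needs $\Omega\big(\log K/\log^2(ng\log K)\big)$ rounds to precondition.*

Thus, for fixed $d\ge3$ and $n=\mathrm{polylog}\,K$, the iteration count of [KLSU19] is optimal for algorithms of its kind up to a factor $O((\log\log K)^2)$.

Some gaps remain. In the last two rows of Table 1, the exponent for intermediate $r$ is determined only up to a factor of two. We do not know if the square in Theorem 1.3 is needed. The estimator we use for $g\ge d-4$ has constants exponential in $\mathrm{poly}(d)$, and we do not claim that it is computationally efficient.

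### 1.2 Overview of Techniques

Consider a Gaussian concentrated near a random hyperplane. A subsample of size $g$ leaves $d-1-g$ degrees of freedom of the hyperplane undetermined. The expectation of a bounded statistic, as a function of the hyperplane, is then a Radon-type transform. It gains half a derivative for each undetermined degree of freedom. Tilting the hyperplane is a first-order perturbation and thickening it is a second-order one, so the effect of this smoothness saturates at two and four degrees of freedom respectively. Our hard instance stacks $r$ such perturbations, and each round uncovers only one of them.

For the matching algorithm, each subsample lists the simple ellipsoids that could explain it, and votes for all of them. A list of length $M$ has $\ell_2$-sensitivity only $O(\sqrt M)$. We show that lists of length about $K^{(d-1-g)/2}$ determine the variance in every direction.

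### 1.3 Related Work

**Private Gaussian Estimation.** Unrestricted private algorithms need no bound on $K$ [AAK21, KMSSU22, AL22, KMV22]. About $d^{3/2}/\varepsilon$ samples suffice for preconditioning [BHS23]. The lower bounds of [KMS22, PH24] concern the dependence on dimension and accuracy, and packing arguments give only a polylogarithmic dependence on $K$. Subsample-and-aggregate is due to [NRS07]; see [BLMS26] for a recent alternative for monotone statistics such as eigenvalues.

**Queries on Several Samples.** The closest earlier work is by Feldman and Ghazi [FG17]. They use hyperplanes over a finite field to separate statistical queries on $g$ samples from queries on $g+1$ samples, for distribution-independent learning. Our threshold is a real analogue of theirs. Their separation holds for any number of rounds, whereas over the reals adaptivity overcomes it, at the rate given in Theorem 1.2.

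**Interaction.** Univariate Gaussians can be estimated locally in one or two rounds [JKMW19]. Interaction is known to be necessary for other local problems [KLNRS11, DF20, JMR20].

**Borrowed Ideas.** Smoothing by Radon transforms is classical [Nat86], and our proof of it follows the pattern of velocity averaging [GLPS88]. We also use truncation of likelihood ratios as in [CSUZZ19], a sample-by-sample hybrid argument as in [CU21], and locally small covers as in [BKSW19, AAK21]. Algorithm 2 adapts the direction-by-direction strategy of [KMSSU22].

### 1.4 Organization of the Paper

Section 2 defines the models. Section 3 reduces them to bounded statistics, and Section 4 shows that such statistics are smooth. Section 5 proves the lower bounds. Section 6 gives the algorithms and the formal main theorem. Appendix A analyzes our version of the naive estimator.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, $K\ge16$ and $N\ge1$. We write $|\cdot|$ for the Euclidean or Frobenius norm. Positive definite matrices $\Gamma,\Gamma'$ are *within a factor $c$* if $\Gamma/c\preceq\Gamma'\preceq c\Gamma$. The notation $\tilde O$ hides factors polynomial in $d,r,\log K,\log(1/\varepsilon)$ and, in the sum model, $\log(1/\delta)$. The notation $\tilde O_d$ allows any dependence on $d$. All spaces are standard Borel and all maps are measurable.

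### 2.1 Differential Privacy Preliminaries

A map $R$ is $(\varepsilon,\delta)$-DP if $\Pr[R(x)\in E]\le e^\varepsilon\Pr[R(x')\in E]+\delta$ for all events $E$ and all neighboring inputs $x,x'$. Our inputs are subsamples $X_1,\dots,X_n\in\mathcal X=\mathbb R^{g\times d}$, and neighbors differ in one subsample. In each of $r$ rounds, an analyst makes the following choices based on the transcript so far.

- **Sum model.** The analyst chooses a batch $\mathcal B$ of unused subsamples, an abelian group $\mathbb G$, a possibly randomized map $\phi:\mathcal X\to\mathbb G$, and independent noise $Z$ such that $x\mapsto\phi(x)+Z$ is $(\varepsilon,\delta)$-DP. It receives $Z+\sum_{i\in\mathcal B}\phi(X_i)$. We assume $0<\delta\le1/(80nr)$.
- **Local model.** Each user $i$ sends a message computed from $X_i$, private coins and the transcript. Users may speak in every round. The whole transcript must be $(\varepsilon,0)$-DP.
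- **Gaussian model with reuse.** In round $j$ the analyst chooses a vector-valued map $\phi_j$ and receives $\sum_{i=1}^n\phi_j(X_i)+\mathcal N(0,I)$. Along every transcript, $\sum_j|\phi_j(x)|^2\le1$ for all $x$.

After recentering, the last model contains every composition of Gaussian mechanisms on such sums whose squared sensitivity-to-noise ratios add up to at most one.

**Lemma 2.1.** *Let $f:\mathcal X\to\mathbb R^J$ satisfy $|f|\le R$. In the sum and local models, one round on $\lfloor n/r\rfloor$ fresh subsamples returns their average of $f$ with $\ell_\infty$ error $\tilde O(R\sqrt{\log(2J)/N})$, except with probability $1/(100r)$.*

*Proof.* In the sum model, use the Gaussian mechanism. In the local model we use a variant of [DJW13]. Append a coordinate to make $f/R$ a unit vector $v$. Draw $G\sim\mathcal N(0,I)$, and send $G$ times the $\varepsilon$-randomized response to $\mathrm{sign}\langle G,v\rangle$. Multiplied by $\sqrt{\pi/2}\,\frac{e^\varepsilon+1}{e^\varepsilon-1}$, the message has mean $v$ and $O(1/\varepsilon)$-subgaussian coordinates. A union bound finishes the proof. ∎

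In both models $n\ge\sqrt N$, so a budget of $\tilde O(1)$ provides batches of any required size $\tilde O(1)$.

### 2.2 Distribution Estimation Preliminaries

An algorithm *preconditions* if, whenever all $ng$ rows are i.i.d. $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$, it outputs with probability at least $2/3$ an invertible $A$ such that $A\Sigma A^\top$ has condition number at most $4$. If $\hat\Sigma$ is within a factor $2$ of $\Sigma$, then $A=\hat\Sigma^{-1/2}$ qualifies. So our lower bounds also apply to covariance estimation.

**Fact 2.2.**

(a) *For $n'\ge d+\log(1/\beta)$, the empirical covariance $\tilde C$ of $n'$ samples from $\mathcal N(0,C)$ satisfies $(1-\alpha)C\preceq\tilde C\preceq(1+\alpha)C$ with probability $1-\beta$, where $\alpha=O(\sqrt{(d+\log(1/\beta))/n'})$.*

(b) [DG03] *The projection of a unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^m$ has squared length at most $t$ with probability at most $(emt/k)^{k/2}$.*

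(c) *If $U$ is a $g\times(g+k)$ standard Gaussian matrix, its pseudoinverse satisfies $|U^+|^2=\sum_{i\le g}\varrho_i^{-2}$. Here $\varrho_i$ is the distance from row $i$ to the span of the others, and $\varrho_i^2\sim\chi^2_{k+1}$.*

## 3 From Algorithms to Bounded Statistics

In this section we isolate the one property of the models that our main lower bound uses. A *test* is a map $\psi$ from $\mathcal X$ to the unit ball of a separable Hilbert space. For distributions $P,Q$ on $\mathcal X$, let $\mathsf d_\psi(P,Q)=\|\mathbb E_P\psi-\mathbb E_Q\psi\|$. Let $\mathsf T^j_P$ be the law of the first $j$ rounds when the subsamples are i.i.d. from $P$. We will bound average success probabilities under fixed priors, so we may fix the analyst's coins.

**Definition 3.1.** An algorithm has *resolution* $\zeta\le1$ if, for each $j\le r$, there are tests $\psi_t$, indexed by the transcripts $t$ of $j-1$ rounds, such that for all $P,Q$,
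$$d_{\rm TV}(\mathsf T^j_P,\mathsf T^j_Q)\le\Pr_{t\sim\mathsf T_P^{j-1}}\big[\mathsf d_{\psi_t}(P,Q)>\zeta\big]+\frac1{20r}.$$

**Lemma 3.2.** *Algorithms in the sum and local models have resolution $\Omega(1/(r^2\sqrt N))$.*

*Proof.* We first find, for each transcript $t$, a test $\varphi_t$ such that the conditional laws of the next round under $P$ and $Q$ are at total variation distance at most
$$a_t=C\sqrt N\,\mathsf d_{\varphi_t}(P,Q)+2|\mathcal B|\delta.\tag{1}$$
Here $C\ge1$ is an absolute constant, and the last term is absent in the local model. Fix $x_0\in\mathcal X$.

In the sum model, let $R(x)$ be the law of $\phi(x)+Z$, and let $\mu=R(x_0)$. Let $q(x)$ be the $\mu$-density of the absolutely continuous part of $R(x)$, truncated to $[e^{-\varepsilon},e^\varepsilon]$. Privacy gives $\|R(x)-q(x)\mu\|_1\le2\delta$. Take $\varphi_t=(q-1)/(2\varepsilon)$, with values in $L^2(\mu)$. Switching one subsample from $P$ to $Q$ changes the law of $\phi(X_i)+Z$ by at most $\varepsilon\,\mathsf d_{\varphi_t}(P,Q)+2\delta$. The other summands are independent of it, so switching them one at a time gives (1).

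In the local model, the transcript has density $\prod_iq_i(t,X_i)$ with respect to its law on the input $(x_0,\dots,x_0)$. Privacy gives $q_i\in[e^{-\varepsilon},e^\varepsilon]$. Let $\mu_i$ be the law of user $i$'s next message $z$ on that input, given $t$. Under $P$, the next messages are independent given $t$, with $\mu_i$-densities
$$\mathbb E_Pq_i((t,z),X)\,/\,\mathbb E_Pq_i(t,X).$$
The map $(a,b)\mapsto\sqrt{a/b}$ is Lipschitz on $[1/e,e]^2$, and squared Hellinger distance is subadditive over products. So (1) holds for
$$\varphi_t(x)=\frac{1}{\varepsilon\sqrt{8n}}\Big(q_i((t,\cdot),x)-1,\ q_i(t,x)-1\Big)_{i\le n}\in\bigoplus_i\big(L^2(\mu_i)\oplus\mathbb R\big).$$

Now let $\psi_t$ be $r^{-1/2}$ times the direct sum of the $\varphi_{t'}$ over all prefixes $t'$ of $t$, and let $\zeta=1/(40Cr^2\sqrt N)$. If $\mathsf d_{\psi_t}(P,Q)\le\zeta$, then
$$\sum_{t'}a_{t'}\le Cr\sqrt N\zeta+2n\delta\le\frac1{20r}.$$
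Couple the two executions optimally, round by round. The probability that they first separate while the running total of the $a_{t'}$, including the current round, is at most $1/(20r)$ is itself at most $1/(20r)$. Any other separation implies $\mathsf d_{\psi_t}(P,Q)>\zeta$ along the execution under $P$. ∎

With reuse, the subsamples are dependent given the transcript, so we need another argument.

**Lemma 3.3.** *Algorithms in the Gaussian model with reuse have resolution $\exp(-O(\log^2(2nr)))$.*

*Proof.* Fix $j$ and let $\ell=\lceil\log_2(1200nr)\rceil$. For a transcript $t$ of $j-1$ rounds, let $\Phi=\Phi_t(x)=(\phi_1(x),\dots,\phi_{j-1}(x))$. Let $\iota$ be the indicator of $|\langle t,\Phi\rangle|\le n+\ell$. Define
$$v=\frac{\iota}{\sqrt3}\Big(1,\frac{\langle t,\Phi\rangle}{n+\ell},\Phi\Big),\qquad e_x(y)=e^{\langle y,\phi_j(x)\rangle-|\phi_j(x)|^2/2},\qquad\psi_t(x)=e^{-(1+|\Phi|^2)/2}\,v^{\otimes\ell}\otimes e_x.$$
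We regard $e_x$ as an element of $L^2(\mathcal N(0,I))$, where its norm is at most $\sqrt e$. So $\psi_t$ is a test.

Fix all subsamples except the $i$-th. Let $\mu$ be the law of $j$ rounds when the $i$-th summand is omitted. Let $S=\sum_{i'\ne i}\Phi_t(X_{i'})$, so $|S|\le n$. Under $\mu$, the noise of the first $j-1$ rounds is $t-S$; call the noise of round $j$ $y$. When $X_i=x$ is included, the transcript has $\mu$-density
$$e^{w}e^{-|\Phi|^2/2}e_x(y),\qquad w=\langle t-S,\Phi\rangle.$$
Under $\mu$, the variable $e^{\lambda w-\lambda^2|\Phi|^2/2}$ has mean one for every $\lambda$. Hence $\mathbb E_\mu e^{2|w|}\le2e^2<15$.

Let $p(w)=\sum_{a\le\ell}w^a/a!$. Since $\iota=0$ implies $|w|>\ell$, we always have $|e^w-\iota p(w)|\le2^{-\ell}e^{2|w|}$. Replacing $e^w$ by $\iota p(w)$ therefore changes the density by at most $15\cdot2^{-\ell}$ in $L^1(\mu)$.

Both $\iota$ and $\iota w$ are linear functionals of $v$, of norm at most $3(n+\ell)$, whose coefficients do not depend on $x$ or $y$. So $\iota p(w)$ is such a functional of $v^{\otimes\ell}$, of norm at most $e(3(n+\ell))^\ell$. Restrict all laws to the event $\mathsf d_{\psi_t}(P,Q)\le\zeta$, which depends only on $t$. Switching $X_i$ from $P$ to $Q$ changes the restricted law, in $L^1$, by at most
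$$30\cdot2^{-\ell}+5\,(3(n+\ell))^\ell\,\zeta.$$
For $\zeta=(3(n+\ell))^{-\ell}/(200nr)$, this is at most $1/(20nr)$. Average over the other subsamples and sum over the $n$ switches. ∎

## 4 Smoothness of Bounded Statistics

We now show that no test notices a small tilt or thickening of a random subspace.

**Theorem 4.1.** *Let $k\in\{1,2,3,4\}$ and $m=g+k$. Let $U\in\mathbb R^{g\times m}$ and $W\in\mathbb R^{m\times p}$ be standard Gaussian matrices, and let $Z\in\mathbb R^{g\times p}$ have i.i.d. $\mathcal N(0,S)$ rows, all independent. For every fixed $\Delta\in\mathbb R^{m\times p}$ and every Hilbert-valued $\psi$ with $\|\psi\|\le1$,*
$$\mathbb E_W\Big\|\mathbb E_{U,Z}\big[\psi(U,U(W+\Delta)+Z)-\psi(U,UW)\big]\Big\|\le\mathrm{poly}(m,p)\Big(|\Delta|^{\min\{1,k/2\}}+(\operatorname{tr}S)^{k/4}\Big).$$

*Proof.* On any Euclidean space, let $\chi$ be the square root of the standard Gaussian density. Under the unitary Fourier transform, $\hat\chi^2$ is the density of $\mathcal N(0,I/4)$. Let $V\subset\mathbb R^{m\times p}$ consist of the matrices whose columns lie in the row space of $U$. Write $\xi=\xi_V+\xi_\perp$ for the corresponding decomposition. For a bounded function $f$ on $V$, put
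$$[f]^2=\int_V\|\widehat{\chi f}(\xi)\|^2(1+|\xi|)^{-k}\,d\xi.$$
By Plancherel's theorem, $[f]\le\sup\|f\|$.

**Step 1: averaging.** Let $F$ be a uniformly bounded random function on $V$, depending on $(U,Z)$. We claim that
$$\mathbb E_W\|\mathbb E_{U,Z}F(W_V)\|^2\le\mathrm{poly}(m,p)\,\mathbb E_{U,Z}[F]^2.\tag{2}$$
Put $\omega=\exp(-|\xi_\perp|^2/(kp))$. By Plancherel and Cauchy–Schwarz, the left side is
$$\int\Big\|\mathbb E\big[\widehat{\chi F}(\xi_V)\hat\chi(\xi_\perp)\big]\Big\|^2d\xi\le\int\mathbb E[\omega]\cdot\mathbb E\Big[\|\widehat{\chi F}(\xi_V)\|^2\,\frac{\hat\chi(\xi_\perp)^2}{\omega}\Big]d\xi.$$
Some column of $\xi$ has length at least $|\xi|/\sqrt p$. Applying Fact 2.2(b) to it gives $\mathbb E[\omega]\le\mathrm{poly}(m,p)(1+|\xi|)^{-k}$. Move this bound inside the second expectation, use $|\xi|\ge|\xi_V|$, and integrate over $V$ and $V^\perp$ separately. Since $\dim V^\perp=kp$,
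$$\int_{V^\perp}\hat\chi^2/\omega=\big(1-\tfrac1{2kp}\big)^{-kp/2}\le\sqrt2.$$
This proves (2).

**Step 2: differences.** For $\|f\|\le1$ and $h\in V$, we claim that
$$[f(\cdot+h)-f]=O\big(|h|^{\min\{1,k/2\}}\big),\qquad[f(\cdot+h)+f(\cdot-h)-2f]=O\big(|h|^{k/2}\big).\tag{3}$$
We may assume $|h|\le1$. Let $G_h$ be the Fourier transform of $\chi(\cdot-h)f$. The first two directional derivatives of $\chi$ have $L^2$ norm at most one. Therefore
$$\|G_h\|_2\le1,\qquad\|G_h-G_0\|_2\le|h|,\qquad\|G_h+G_{-h}-2G_0\|_2\le|h|^2.$$
With $x=\langle h,\xi\rangle$, the transform of $\chi f(\cdot+h)$ is $e^{ix}G_h$. After multiplication by $\chi$, the first difference in (3) thus has transform $(e^{ix}-1)G_h+(G_h-G_0)$. The second has transform
$$(2\cos x-2)G_0+(e^{ix}-1)(G_h-G_0)+(e^{-ix}-1)(G_{-h}-G_0)+(G_h+G_{-h}-2G_0).$$
We have $|e^{ix}-1|\le2|x|^{\min\{1,k/2\}}$ and, because $k\le4$, $|2\cos x-2|\le4|x|^{k/2}$. The weight in $[\cdot]$ absorbs the resulting powers of $|\xi|$. Since $1+\min\{1,k/2\}\ge k/2$, (3) follows.

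**Step 3: conclusion.** Let $f(w)=\psi(U,Uw)$, $f'=f(\cdot+\Delta_V)$ and $h=U^+Z\in V$. Given $U$, the law of $h$ is symmetric. So the expression inside the norm in the theorem is $\mathbb E_{U,Z}F(W_V)$, where
$$F=\tfrac12\big(f'(\cdot+h)+f'(\cdot-h)-2f'\big)+(f'-f).$$
By (3),
$$\mathbb E[F]^2=O\big(|\Delta|^{\min\{2,k\}}+\mathbb E|U^+|^k\cdot\mathbb E|Z|^k\big).$$
In Fact 2.2(c), $\varrho_i$ has density $O(\varrho^k)$ near zero, so $\mathbb E|U^+|^k\le\mathrm{poly}(g)$. Also $\mathbb E|Z|^k=O((g\operatorname{tr}S)^{k/2})$. Apply (2) and Jensen's inequality. ∎

## 5 Lower Bounds

### 5.1 Below the Threshold

The hard instance has $b$ nested blocks of coordinates, each thinner than the one before. The position of the last block is specified at $r-b+1$ successively finer scales.

**Theorem 5.1.** *Let $k\in\{1,2,3,4\}$, $1\le b\le r$ and $d\ge b(g+k)+1$. If an $r$-round algorithm with resolution $\zeta$ preconditions, then*
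$$\zeta^{-2}\ge\frac{K^{1/\theta}}{\mathrm{poly}(g,r)},\qquad\text{where }\ \theta=\frac{2b}k+\frac{2(r-b)}{\min\{k,2\}}.$$

*Proof.* Put $m=g+k$, $D=bm+1$ and $B=11D$. Define $\eta$ by $\eta^{-k}=K^{1/\theta}/(10^4B^8)$, and let $\nu=\eta^{k/\min\{k,2\}}$. If $\eta>1/2$, the claim follows from $\zeta\le1$. So assume $\nu\le\eta\le1/2$.

**The instance.** Draw independent standard Gaussian matrices $W_1,\dots,W_r$. For $j<b$, the size of $W_j$ is $m\times((b-j)m+1)$, and for $j\ge b$ it is $m\times1$. Let $\overline W=\sum_{j\ge b}\nu^{j-b}W_j$. For $\sigma\in\{1,1/10\}$, generate a sample from independent standard Gaussians $u_1,\dots,u_b\in\mathbb R^m$ and $z\in\mathbb R$ by setting
$$Y_b=\big(u_b,\ \overline W^\top u_b+\sigma\eta\nu^{r-b}z\big),\qquad Y_j=\big(u_j,\ W_j^\top u_j+\eta Y_{j+1}\big)\quad(j<b).$$
The sample is $Y_1\in\mathbb R^D$, padded with $d-D$ independent standard Gaussians. Call its covariance $\Sigma_\sigma$, and let $P^\sigma$ be the law of $g$ samples given $W=(W_1,\dots,W_r)$.

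The map $(u_1,\dots,u_b,z)\mapsto Y_1$ is a product of $b$ shears and $b$ diagonal contractions. We have $\mathbb E\big[|\overline W|^2+\sum_{j<b}|W_j|^2\big]\le D^2$. So with probability at least $0.99$, all the shears and their inverses have norm at most $B$. The spectrum of $\Sigma_\sigma$ then lies in
$$\big[B^{-2b}\eta^{2b}\nu^{2(r-b)}/100,\ B^{2b}\big].$$
The ratio of the endpoints is $100B^{4b}\eta^{-k\theta}$, which is at most $K$ because $\theta\ge b/2$. After a fixed rescaling, which we suppress, both covariances are legal inputs.

No matrix preconditions both. If one did, the eigenvalues of $\Sigma_{1/10}^{-1}\Sigma_1$ would differ by a factor of at most $16$, but they include $1$ and $100$.

**Coarse versions.** For $j<b$, define $P_j$ like $P^\sigma$ but with $Y_{j+1}$ replaced by zero. For $j\ge b$, define it by deleting $z$ and all terms of $\overline W$ after $W_j$. Thus $P_j$ depends only on $W_1,\dots,W_j$, and not on $\sigma$. We claim that for every test $\psi$ and all fixed $W_1,\dots,W_{j-1}$,
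$$\mathbb E_{W_j,\dots,W_r}\,\mathsf d_\psi(P^\sigma,P_j)\le\zeta_0:=\mathrm{poly}(g,r)\,\eta^{k/2}.\tag{4}$$

Let the rows of $U$ be the $g$ copies of $u_{\min\{j,b\}}$ in a subsample. A subsample from $P^\sigma$ is a fixed function of the earlier $u$'s, the padding, and $(U,U(W_j+\Delta)+Z)$, where $Z$ has i.i.d. $\mathcal N(0,S)$ rows and:

- for $j<b$, $\Delta=0$ and $S=\eta^2\operatorname{Cov}(Y_{j+1}\mid W)$;
- for $j\ge b$, $\Delta=\sum_{l>j}\nu^{l-j}W_l$ and $S=(\sigma\eta\nu^{r-j})^2$.

Setting $\Delta$ and $Z$ to zero gives $P_j$. Both $\Delta$ and $S$ depend only on $W_{j+1},\dots,W_r$. They satisfy $\mathbb E|\Delta|^2\le2m\nu^2$ and $\mathbb E\operatorname{tr}S\le\mathrm{poly}(D)\eta^2$. Average $\psi$ over the earlier $u$'s and the padding, and apply Theorem 4.1 to $W_j$. Since $\nu^{\min\{1,k/2\}}=\eta^{k/2}$, Jensen's inequality gives (4).

**Induction on rounds.** Suppose that $\zeta_0\le\zeta/(20r)$. Let $\gamma_j=\mathbb E_W\,d_{\rm TV}(\mathsf T^j_{P^\sigma},\mathsf T^j_{P_j})$, with $\gamma_0=0$. In Definition 3.1, we may draw $t$ from $\mathsf T^{j-1}_{P_{j-1}}$ instead of $\mathsf T^{j-1}_{P^\sigma}$, at an average cost of $\gamma_{j-1}$. Then $(t,W_1,\dots,W_{j-1})$ is independent of $(W_j,\dots,W_r)$. By (4) and Markov's inequality,
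$$\gamma_j\le\gamma_{j-1}+\frac{\zeta_0}\zeta+\frac1{20r}\le\gamma_{j-1}+\frac1{10r}.$$
So $\gamma_r\le1/10$ for both values of $\sigma$, and their transcripts are at average distance at most $1/5$. The two average success probabilities therefore sum to at most $1.2$. Correctness requires a sum of at least $0.99\cdot4/3>1.2$. Hence $\zeta_0>\zeta/(20r)$, which is the claimed bound. ∎

**Corollary 5.2.** *Let $g\le d-2$. Preconditioning requires $r=\Omega(\log K/\log(Ng\log K))$ rounds in the sum and local models, and $r=\Omega(\log K/\log^2(ng\log K))$ rounds in the Gaussian model with reuse.*

*Proof.* We may assume $r\le\log K$. Take $k=b=1$, so that $\theta=2r$, and apply Lemmas 3.2 and 3.3. ∎

### 5.2 At the Threshold

For $g=d-1$ the smoothing disappears, but a single test still cannot watch all scales.

**Theorem 5.3.** *If $g=d-1$, preconditioning in one round of the sum or local model requires $N\ge\log K/\mathrm{poly}(d)$.*

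*Proof.* Let $U\in\mathbb R^{g\times g}$ and $W,z\in\mathbb R^g$ be standard Gaussian. Let $\rho_j=10^{-j}$, and let $Q_j$ be the law of $(U,UW+\rho_jz)$ given $W$. Let $\varphi$ be the test from (1), and put $f(w)=\varphi(U,Uw)$. In the notation of Step 2 above, the transform of $\chi\,\mathbb E_zf(\cdot+\rho_jU^{-1}z)$ is
$$\exp\big(-\rho_j^2|U^{-\top}\xi|^2/2\big)\,G_0+R_j,\qquad\|R_j\|_2\le\min\{2,\rho_j|U^{-1}|\}.$$
The multipliers of $G_0$ increase with $j$ and lie in $[0,1]$, so their squared increments sum to at most one. Also $\|R_j\|_2^2\le3(\rho_j|U^{-1}|)^{1/2}$, and $\mathbb E|U^{-1}|^{1/2}=O(g)$ by Fact 2.2(c). Plancherel's theorem and Jensen's inequality give
$$\sum_{j\ge0}\mathbb E_W\,\mathsf d_\varphi(Q_j,Q_{j+1})^2=O(g).$$

Let $J=\lfloor\log_{100}(K/(11d)^4)\rfloor$. We may assume $J\ge1$, as otherwise the claim follows from $N\ge1$. As in Theorem 5.1, after a fixed rescaling $Q_0,\dots,Q_J$ are all legal with probability at least $0.99$, and no matrix preconditions two consecutive ones. For uniformly random $0\le j<J$, the transcripts under $Q_j$ and $Q_{j+1}$ must thus be at average distance at least $0.32$. By (1), this distance is at most $O(\sqrt{Ng/J})+1/40$. So $N=\Omega(J/g)$. ∎

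## 6 Our Preconditioners

Unless stated otherwise, each round below applies Lemma 2.1 to a fresh batch. Privacy follows from that lemma, so we need only prove accuracy.

### 6.1 Estimation from Lists

Suppose $I\preceq\Sigma\preceq LI$, where $2\le L\le9K$, and let $k=d-1-g\ge0$. Let $\mathcal D$ be the set of powers of two in $[1,\sqrt L]$. For $\tau,s\in\mathcal D$ and a unit vector $v$, put
$$E_{\tau,s}(v)=\tau^2(I-vv^\top)+s^2I.$$
The *candidates* of a subsample $X$ of rank $g$ are the matrices $X^\top X+E_{\tau,s}(v)$, where $\tau,s\in\mathcal D$ and $v$ ranges over an $(s/\tau)$-net of the unit sphere of $\ker X$. That sphere has dimension $k$, so there are $O_d(L^{k/2}\log^2L)$ candidates. A subsample of lower rank has none.

The candidates need not contain an approximation to $\Sigma$. They do contain a suitable ellipsoid for each direction.

**Lemma 6.1.** *There is $c=c(d)$ with the following property. For every such $\Sigma$ and every unit vector $u$, there is a matrix $I\preceq\Gamma_0\preceq3LI$ with $u^\top\Gamma_0u\le2u^\top\Sigma u$ such that, with probability at least $0.99$, some candidate is within a factor $c$ of $\Gamma_0$.*

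*Proof.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Choose $\tau,s\in\mathcal D$ with $\tau\le\sqrt{\lambda_{g+1}}<2\tau$ and $s\le|\Sigma^{1/2}u|<2s$. Set $\Gamma_0=\Sigma+E_{\tau,s}(u)$, which has the two deterministic properties. Below, $\lesssim$ hides constants depending on $d$.

In the eigenbasis of $\Sigma$, write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $G_1$ consist of the first $g$ columns of $G$. With probability $0.99$, both $\|G\|\lesssim1$ and $\|G_1^{-1}\|\lesssim1$. Separating the first $g$ coordinates from the rest gives, for all $y$,
$$|Xy|\lesssim|\Sigma^{1/2}y|\lesssim|Xy|+\tau|y|.\tag{5}$$
Also, the $g$-th singular value of $X$ is $\gtrsim\sqrt{\lambda_g}\ge\tau$.

In particular $|Xu|\lesssim s$. Applying (5) to the projection $y'$ of $y$ onto $u^\perp$ gives
$$|\Sigma^{1/2}y|\le2s|y|+|\Sigma^{1/2}y'|\lesssim s|y|+|Xy|+\tau|y'|.$$
So $\Gamma_0$ and $X^\top X+E_{\tau,s}(u)$ are within a factor $O_d(1)$.

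The distance from $u$ to $\ker X$ is $\lesssim s/\tau$. Hence some net point $v$ has $\|uu^\top-vv^\top\|\lesssim s/\tau$. The norm defined by $E_{\tau,s}(v)$ is equivalent to $\tau|(I-vv^\top)y|+s|y|$, so $E_{\tau,s}(v)$ and $E_{\tau,s}(u)$ are within a factor $O_d(1)$ as well. ∎

Let $\mathcal C$ be a maximal subset of $\{I\preceq\Gamma\preceq3LI\}$ in which no two members are within a factor $2$. Its members are more than $1$ apart in operator norm, so $\log|\mathcal C|=O_d(\log L)$. The same volume argument, after a change of basis, shows that only $O_d(1)$ members are within a factor $2c$ of any given matrix. Let $\mathcal A$ be a $(0.05/\sqrt{2c})$-net, of size $O_d(1)$, of the ball of radius $2$ in $\mathbb R^d$.

> **Algorithm 1: ListEstimator**
>
> **Input:** A batch of subsamples and the bound $L$. **Output:** A matrix $\hat\Sigma$.
>
> 1. For a subsample $X$ with first row $x$, let $\mathcal L(X)$ be the set of $\Gamma\in\mathcal C$ within a factor $2c$ of some candidate.
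> 2. For $\Gamma\in\mathcal C$ and $a\in\mathcal A$, let $f_{\Gamma,a}(X)=\mathbf 1\big[\Gamma\in\mathcal L(X)\text{ and }|\langle a,\Gamma^{-1/2}x\rangle|\le1\big]$.
> 3. Privately estimate the average of the vector $f$.
> 4. Return any $I\preceq\hat\Sigma\preceq LI$ for which $\mathbb E_{\hat\Sigma}f$ is within $0.04$ of the estimate in $\ell_\infty$, or $I$ if there is none.

**Theorem 6.2.** *With budget $\tilde O_d(L^{k/2})$, Algorithm 1 returns a matrix within a factor $2$ of $\Sigma$, except with probability $1/(10r)$. In the sum model with $g\ge d$, a one-round variant does so for every $\Sigma\succ0$, with probability $0.9$, from $n=O_d(\log(1/\delta)/\varepsilon)$ subsamples.*

*Proof.* The vector $f$ has at most $M=O_d(L^{k/2}\log^2L)$ ones, so $|f|\le\sqrt M$. By Lemma 2.1 and Hoeffding's inequality, the estimate is within $0.04$ of $\mathbb E_\Sigma f$ with the stated probability. Then Step 4 succeeds, and $\|\mathbb E_\Sigma f-\mathbb E_{\hat\Sigma}f\|_\infty\le0.08$.

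Suppose $u^\top\hat\Sigma u\ge2\sigma^2$ for a unit vector $u$, where $\sigma^2=u^\top\Sigma u$. Take $\Gamma\in\mathcal C$ within a factor $2$ of the matrix $\Gamma_0$ from Lemma 6.1. Under $\Sigma$, we have $\Gamma\in\mathcal L(X)$ with probability at least $0.99$. The vector $\Gamma^{1/2}u/\sigma$ has length at most $2$; let $a$ be its nearest net point.

Every candidate dominates $xx^\top$. So $\Gamma\in\mathcal L(X)$ implies $|\Gamma^{-1/2}x|\le\sqrt{2c}$, and therefore
$$\big|\langle a,\Gamma^{-1/2}x\rangle-\langle u,x\rangle/\sigma\big|\le0.05.$$
For a standard normal $z$, we obtain
$$\mathbb E_\Sigma f_{\Gamma,a}\ge\Pr[|z|\le0.95]-0.01>0.64,\qquad\mathbb E_{\hat\Sigma}f_{\Gamma,a}\le\Pr[|z|\le1.05/\sqrt2]<0.55.$$
This is a contradiction, so $\hat\Sigma\preceq2\Sigma$. Exchanging the two matrices gives $\Sigma\preceq2\hat\Sigma$.

For $g\ge d$, keep $d$ rows and use $X^\top X$, when invertible, as the only candidate. It is within a factor $O_d(1)$ of $\Gamma_0=\Sigma$ with probability $0.99$. Let $\mathcal C$ and $\hat\Sigma$ range over the whole positive definite cone. Now $f$ has countably many coordinates and at most $M=O_d(1)$ ones. Add independent truncated Laplace noise to each coordinate of the sum. Noise of magnitude $O(M\log(M/\delta)/\varepsilon)$ makes a count $(\varepsilon/2M,\delta/2M)$-DP [GDGK20], and neighbors differ in at most $2M$ counts. The expected squared $\ell_2$ sampling error is at most $M/n$. The rest of the proof is unchanged. ∎

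### 6.2 Using Several Rounds

We can iterate any one-round estimator, following the recursion of [KLSU19].

**Theorem 6.3.** *Let $k=\min\{4,d-1-g\}\ge0$. Budget $\tilde O_d(K^{k/(2r)})$ suffices to precondition in $r$ rounds. For $k=4$, the dependence on $d$ is polynomial.*

*Proof.* Let $L=8K^{1/r}$. With this budget, one round estimates any covariance between $I$ and $(L+1)I$ to within a factor $2$. This is Theorem 6.2 for $k\le3$ and Lemma A.1 for $k=4$.

Maintain $A$ and $K'$ with $I\preceq A\Sigma A^\top\preceq K'I$, starting from $A=I$ and $K'=K$. If $K'\le L$, estimate $A\Sigma A^\top$ by $\hat\Sigma$ and return $\hat\Sigma^{-1/2}A$. Otherwise let $t=K'/L>1$, and replace each sample $x$ by $Ax/\sqrt t+\mathcal N(0,I)$. The new covariance $\Sigma'$ lies between $I$ and $(L+1)I$. It also satisfies $\Sigma'/2\preceq A\Sigma A^\top\preceq t\Sigma'$, so its estimate satisfies
$$\hat\Sigma/4\preceq A\Sigma A^\top\preceq2t\hat\Sigma.$$
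Replace $A$ by $2\hat\Sigma^{-1/2}A$ and $K'$ by $8t=K'/K^{1/r}$. After at most $r-1$ such rounds, $K'\le L$. ∎

### 6.3 One Coordinate at a Time

When there are many rounds, we can do better. A regression coefficient with error $\eta$ leaves excess variance only about $\eta^2$. The next algorithm gains this squared factor in all but $2d$ rounds. It uses one sample from each subsample.

> **Algorithm 2: EliminationPreconditioner**
>
> **Input:** $r\ge3d$ batches. **Output:** A matrix $A$.
>
> Set $\eta=K^{-1/(2(r-2d))}/(60d^2)$, $T=I$ and $S=\emptyset$. For a sample $x$, write $Y=Tx$. In each round:
>
> 1. Obtain an estimate $\hat C$ of $C=T\Sigma T^\top$ from Lemma A.1 with accuracy $\eta$.
> 2. *Promotion.* If some $i\notin S$ has $|\hat C_{ij}|\le\frac1{5d}(\hat C_{ii}\hat C_{jj})^{1/2}$ for all $j\in S$, add one such $i$ to $S$.
> 3. *Elimination.* Otherwise update $T$ so that $Y_i\leftarrow Y_i-\hat C_{iS}\hat C_{SS}^{-1}Y_S$ for every $i\notin S$.
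> 4. If $S=[d]$, return $\operatorname{diag}(\hat C_{ii}^{-1/2})\,T$.

**Theorem 6.4.** *For $r\ge3d$, Algorithm 2 preconditions with budget $\tilde O(K^{1/(r-2d)})$.*

*Proof.* The coefficient of $x_i$ in $Y_i$ is always one, so $C_{ii}\ge1$. We show below that a round at most doubles $C_{ii}$. So Lemma A.1 applies in every round, and we condition on its success.

With $\alpha=1/(100d)\ge\eta$, we have $|\hat C_{ij}-C_{ij}|\le2\alpha\sqrt{C_{ii}C_{jj}}$. Estimated and true correlations thus differ by at most $5\alpha$. Hence all correlations within $S$ are at most $1/(4d)$ in absolute value, and the correlation matrix of $Y_S$ has spectrum in $[3/4,5/4]$. Any returned matrix is therefore a preconditioner. It remains to prove that the algorithm returns.

Consider an elimination, and rescale so that $C_{jj}=1$ for $j\in S$. Fix $i\notin S$, and let $\beta=\hat C_{SS}^{-1}\hat C_{Si}$ and $v=e_i-\beta$. Since $\|\hat C_{SS}^{-1}\|\le2$, we have $\|\beta\|_1\le3d\sqrt{C_{ii}}$. Let $C'$ be the new covariance. For $j\in S$ we have $(\hat Cv)_j=0$, so with $\tilde C$ as in Lemma A.1,
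$$|C'_{ij}|\le|((\tilde C-\hat C)v)_j|+|((C-\tilde C)v)_j|\le4d\eta\sqrt{C_{ii}}+\alpha\sqrt{C'_{ii}}.\tag{6}$$

Let $\rho=\sqrt{C'_{ii}/C_{ii}}$. From $C'_{ii}=\operatorname{Cov}(Y'_i,Y_i)-\sum_j\beta_jC'_{ij}$ and (6), we get $\rho^2\le1.03\rho+0.2$. So $\rho^2\le2$, as promised. If the next round is also an elimination, then some $j\in S$ has $|C'_{ij}|>15\alpha\sqrt{C'_{ii}}$. In that case (6) gives
$$\rho^2\le(30d^2\eta)^2=\tfrac14K^{-1/(r-2d)}.$$

Suppose some $i$ is still outside $S$ after $r$ rounds. There were fewer than $d$ promotions, so at most $d$ eliminations were not followed by another one, and at least $r-2d$ were. Then
$$C_{ii}\le K\cdot2^d\cdot4^{-(r-2d)}K^{-1}<1,$$
a contradiction. ∎

### 6.4 Putting Everything Together

**Theorem 6.5.** *Consider the sum or local model with $g\le d-2$, and let $k=\min\{4,d-1-g\}$.*

1. *Budget $\tilde O_d(K^{k/(2r)})$ suffices to precondition. If $r\ge3d$, so does $\tilde O(K^{1/(r-2d)})$.*
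2. *Budget $K^{k/(2r)}/\mathrm{poly}(g,r)$ is necessary if $r=1$, or $k\le2$, or $d>r(g+4)$.*
3. *Budget $K^{1/r}/\mathrm{poly}(g,r)$ is necessary whenever $k\ge2$.*

*Proof.* The first part is Theorems 6.3 and 6.4. For the rest, combine Lemma 3.2 with Theorem 5.1. In the second part, take $b=1$ in the first two cases and $b=r$ in the third; each gives $\theta=2r/k$. For the third part, apply Theorem 5.1 with parameters $k=2$ and $b=1$. ∎

This proves Theorem 1.2. Together with Theorems 5.3 and 6.2, it also proves Theorem 1.1. Theorem 1.3 is part of Corollary 5.2.

## A Naive Estimator

We run the naive estimator of [KLSU19] for all guesses of the coordinate scales at once, and select the right guesses afterwards.

**Lemma A.1.** *Suppose each subsample supplies a sample $Y\sim\mathcal N(0,C)$, where $C\succ0$ and $1\le C_{ii}\le2^{r+4}K$. Let $\alpha=1/(100d)$ and $1/\mathrm{poly}(d,K)\le\eta\le1$. With budget $\tilde O(\eta^{-2})$, one round returns a symmetric $\hat C$ such that, except with probability $1/(10r)$,*
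$$(1-\alpha)C\preceq\tilde C\preceq(1+\alpha)C\qquad\text{and}\qquad|\hat C_{ij}-\tilde C_{ij}|\le\eta\sqrt{C_{ii}C_{jj}}\quad\text{for all }i,j,$$
*where $\tilde C$ is the empirical covariance of the batch. In particular, if $I\preceq C\preceq LI$ with $L\le9K$, then budget $\tilde O(L^2)$ gives $\hat C$ within a factor $2$ of $C$.*

*Proof.* The bound on $\tilde C$ is Fact 2.2(a). Let $a,a'$ range over the powers of two in $[1,2\sqrt{2^{r+4}K}]$, and let $\mathrm{clip}$ truncate at magnitude $\Theta(\sqrt{\log(2ndr)})$. Apply Lemma 2.1 to the vector of all the statistics
$$\mathbf 1[|Y_i|\le a]\qquad\text{and}\qquad\mathrm{clip}(Y_i/a)\,\mathrm{clip}(Y_j/a')\quad(i\le j).$$
This vector has norm $\tilde O(1)$, so we obtain every empirical average to within $\eta/100$.

By Hoeffding's inequality, the estimates of $\Pr[|Y_i|\le a]$ are accurate to $0.05$. Let $a_i$ be the smallest $a$ whose estimate is at least $0.6$. For a standard normal $z$ we have $\Pr[|z|\le1/2]<0.39$ and $\Pr[|z|\le1]>0.68$. So $a_i$ is within a factor $2$ of $\sqrt{C_{ii}}$. Except with probability $1/(100r)$, no value $Y_i/a_i$ in the batch is clipped. Let $\hat C_{ij}=\hat C_{ji}$ be $a_ia_j$ times the estimate for the scales $(a_i,a_j)$. The entrywise bound follows.

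For the last claim, take $\eta=1/(4dL)$. Then $\|\hat C-\tilde C\|\le1/4$, and $C\succeq I$ gives $C/2\preceq\hat C\preceq2C$. ∎
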